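# Affine routing next to a simplex: the price of extra vertices, dominated demands and restricted recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

In robust network design with splittable flows and linear capacity costs, affine routing is as cheap as dynamic routing when the demand polytope is a simplex. We determine the worst-case effect of three changes: the polytope has $t$ more vertices than a simplex, $t$ totally dominated demand vectors are added, or every commodity ignores $t$ of the other demands. In undirected networks, and in bidirected networks with symmetric costs, the worst-case loss is exactly a factor $2t+1$ for the first two changes. For the third it tends to $2t+1$ as the number of commodities grows. If only net flows have to be affine, the factor for $t$ extra vertices drops to $\Theta(\sqrt t)$, with exact values $2$ and $7/3$ for $t=1,2$. In the same networks, the worst ratio between static and affine routing on simplices with $m$ vertices is exactly $(m+1)/2$. These lower bounds come from embedding small allocation problems into exponentially large undirected lattices. For directed networks no bound in terms of $t$ exists. Adding only the origin to a simplex can multiply the affine cost by almost $\sqrt{|K|}/2$, where $K$ is the set of commodities.

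**Keywords:** Robust optimization; Network design; Affine routing; Domination; Optimality gap; Projection constant.

## 1 Introduction

Robust network design asks for the cheapest link capacities that can carry every demand vector of a given polytope. The answer depends on how the flows may react to the demand. *Dynamic routing* allows any reaction and leads to a hard problem [8]. *Static routing* [4] splits each commodity among paths in fixed proportions. *Affine routing* [16, 17] applies the decision rules of Ben-Tal et al. [5] and lets every flow be an affine function of all demands.

Poss and Raack [17] compare the three schemes. They show that all dynamic routings are affine exactly when the polytope is a simplex. They also find that totally dominated demand vectors, which are irrelevant for static and dynamic routing, can make affine routing more expensive. In their Example 2, one such vector added to a triangle raises the cost by a factor of up to $27/26$. By their Proposition 8, adding $|K|+1$ suitable vectors makes affine routing as expensive as static routing. They leave optimality gaps aside, and they close by suggesting that the recourse be restricted to fewer commodities. This raises three quantitative questions. How far does the simplex result extend? How much can a few dominated vectors cost? How much is lost by dropping a few demands from the recourse?

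The known gaps are expressed in the size of the instance. Static and dynamic routing differ by a worst-case factor $\Theta(\log|V|)$ in undirected networks, see Goyal et al. [12]. In directed networks the factor is $\Theta(\sqrt{|K|})$, see Azar et al. [2] and Al-Najjar et al. [1]. These lower bounds carry over to affine routing once the $|K|+1$ dominated vectors are added. For general two-stage programs, Bertsimas and Goyal [6] prove that affine rules are optimal on simplices and can fail with a few more vertices. Leclère [14] characterizes when they are optimal for all right-hand sides, and reports an example of Chen with a single extra vertex. El Housni and Goyal [11] obtain unbounded gaps for network recourse under budgeted uncertainty. To our knowledge, the worst-case gap of affine routing for a given number of extra vertices has not been determined.

This paper answers the three questions. Section 2 fixes the model. Section 3 develops two tools for undirected and symmetric bidirected networks. The first removes $t$ degrees of freedom from a routing at a factor $2t+1$ in cost. The second, which is our main construction, forces the commodities of an undirected network to choose among prescribed resources. Section 4 derives the gaps. Static routing loses exactly $(m+1)/2$ against affine routing on simplices with $m$ vertices (Theorem 4). The factor $2t+1$ is exact for $t$ extra vertices (Theorem 5) and for $t$ dominated vectors (Theorem 8). It is exact for $t$ ignored demands in the limit of many commodities (Theorem 10). Cancelling opposite flows reduces the first of these factors to $\Theta(\sqrt t)$ (Theorem 6). In directed networks, $t=1$ already gives the largest possible order $\sqrt{|K|}$ in all three cases (Theorem 11).

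## 2 Robust network design with recourse

A *network* is a directed graph $G=(V,A)$, possibly with parallel arcs, with costs $\kappa\in\mathbb R^A_+$. Each commodity $k\in K$ has a source and a different destination that can be reached from it. The uncertainty set is a finite set $\mathcal D\subset\mathbb R_+^K$. A polytope is represented by its vertices, which does not change the optimal costs [17, Lemma 2].

A *routing* $f$ assigns to every $d\in\mathcal D$ and $k\in K$ a flow $f^k(d)\in\mathbb R^A_+$ of value $d^k$. Flows may contain cycles. The cheapest capacities for $f$ have cost

$$\operatorname{cost}(f)=\sum_{a\in A}\kappa_a\max_{d\in\mathcal D}\sum_{k\in K}f^k_a(d).\tag{1}$$

The network is *symmetric* if its arcs are paired into *edges* $\{a,\bar a\}$, where $\bar a$ is the reverse of $a$ and $\kappa_{\bar a}=\kappa_a$. With cost (1) this is a bidirected network. In an undirected network both directions share one capacity, and (1) is replaced by

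$$\operatorname{cost}(f)=\sum_{\{a,\bar a\}}\kappa_a\max_{d\in\mathcal D}\sum_{k\in K}\bigl(f^k_a(d)+f^k_{\bar a}(d)\bigr).\tag{2}$$

Note that (2) never exceeds (1). **Every statement about symmetric networks holds for each of the two cost functions.**

Let $\operatorname{Aff}(\mathcal D)\subseteq\mathbb R^{\mathcal D}$ be the space of affine functions restricted to $\mathcal D$. A routing is *affine* if every $f^k_a$ belongs to $\operatorname{Aff}(\mathcal D)$, and *static* if $f^k(d)=d^ky^k$ for fixed unit flows $y^k$. We use two further classes.

- An affine routing *omits $t$ demands* if for each $k$ there is a set $T_k\subseteq K\setminus\{k\}$ of size $t$ such that $f^k$ is an affine function of $(d^h)_{h\notin T_k}$.
- A routing in a symmetric network is *net-affine* if every difference $f^k_a-f^k_{\bar a}$ belongs to $\operatorname{Aff}(\mathcal D)$. Cancelling opposite flows of the same commodity in an affine routing gives such a routing.

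Writing $opt_{dyn}$ for the minimum cost over all routings, the optimal costs satisfy

$$opt_{dyn}\le opt_{net}\le opt_{aff}\le opt_{aff}^{-t}\le opt_{stat}$$

whenever they are defined. Suprema of ratios are taken over instances with $opt_{dyn}>0$.

The orthogonal complement of $\operatorname{Aff}(\mathcal D)$ is the space of *dependencies*

$$U(\mathcal D)=\Bigl\{u\in\mathbb R^{\mathcal D}:\ \sum_d u_d=0,\ \sum_d u_d\,d=0\Bigr\}.$$

We call its dimension $|\mathcal D|-\dim\mathcal D-1$ the *excess* of $\mathcal D$. Sets of excess zero are *simplices*. On a simplex every function is affine, so $opt_{aff}=opt_{dyn}$.

A vector $z\in\mathbb R^K_+$ is *totally dominated* by $\mathcal D$ if $z\le d$ for some $d\in\operatorname{conv}(\mathcal D)$, see Oriolo [15]. Adding such vectors changes neither $opt_{stat}$ nor $opt_{dyn}$.

We will need to perturb uncertainty sets.

**Lemma 1.** *Fix a network that is acyclic or has positive costs, its commodities, and a set $\mathcal D$.*

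*(a) There is a constant $C$ such that $opt_{dyn}(\mathcal D')\le opt_{dyn}(\mathcal D)+C\delta$ whenever all points of $\mathcal D'$ are within $\ell_\infty$-distance $\delta$ of $\operatorname{conv}(\mathcal D)$.*

*(b) For a sequence $\eta\to0$, let $\mathcal D_\eta$ be uniformly bounded sets containing points $d_\eta\to d$ for each $d\in\mathcal D$. Let $f_\eta$ be a routing for $\mathcal D_\eta$ of cost at most $opt_{stat}(\mathcal D_\eta)$. Then the $f_\eta$ are uniformly bounded. Along a subsequence, $f(d)=\lim f_\eta(d_\eta)$ defines a routing for $\mathcal D$ with $\operatorname{cost}(f)\le\liminf\operatorname{cost}(f_\eta)$.*

*Proof.* (a) If $d'$ is within $\delta$ of $d\in\operatorname{conv}(\mathcal D)$, route $\min(d,d')$ by scaling down the flows for $d$. Send the remainder, at most $\delta$ per commodity, along fixed paths.

(b) Routing along fixed paths shows that the costs are bounded. This bounds the flows if $\kappa>0$. In an acyclic network, flows are bounded by demands. Hence a convergent subsequence exists. The flow constraints pass to the limit, and (1) and (2) are continuous in the flow values. □

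## 3 Two constructions for symmetric networks

### 3.1 Correcting a routing

In a symmetric network a flow can be subtracted by sending it backwards. We combine this with Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one, see [18].

**Lemma 2.** *Let $W\subseteq W'\subseteq\mathbb R^{\mathcal D}$ be subspaces such that $W$ contains the constants and $\dim W'-\dim W\le t$. There are $u^i,b^i\in\mathbb R^{\mathcal D}$, $1\le i\le t$, with $\|u^i\|_1\le1$ and $\|b^i\|_\infty\le1$ and the following property. Given a routing $f$ in a symmetric network with all $f^k_a\in W'$, put*

$$\tilde f^k_a(d)=f^k_a(d)+\sum_{i=1}^t\sum_{v\in\mathcal D}\bigl(|u^i_v|-b^i_du^i_v\bigr)f^k_a(v)+\sum_{i=1}^t\sum_{v\in\mathcal D}|u^i_v|\,f^k_{\bar a}(v).\tag{3}$$

*Then $\tilde f\ge f$, all $\tilde f^k_a$ belong to $W$, and $\operatorname{cost}(\tilde f)\le(2t+1)\operatorname{cost}(f)$. If the function $d\mapsto d^k$ belongs to $W$, then $\tilde f^k(d)$ is a flow of value $d^k$.*

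*Proof.* Give $W'$ the maximum norm and take an Auerbach basis of $W'/W$. Let $b^i\in W'$ be representatives of minimum norm. The coordinate functionals define functionals of norm one on $W'$ that vanish on $W$. By the Hahn–Banach theorem they are given by vectors $u^i$ with $\|u^i\|_1=1$. Add zero vectors if the quotient has dimension less than $t$. Then

$$u^i\perp W\qquad\text{and}\qquad\varphi-\sum_i\langle u^i,\varphi\rangle b^i\in W\quad\text{for all }\varphi\in W'.$$

Up to an additive constant, (3) is this expression for $\varphi=f^k_a$. Hence $\tilde f^k_a\in W$.

All coefficients in (3) are non-negative, so $\tilde f\ge f$. Since $u^i$ is orthogonal to the constants, the coefficients in each of the two double sums add up to at most $t$. If $x_a$ is the maximum load of $f$ on arc $a$, the load of $\tilde f$ on $a$ is therefore at most $(t+1)x_a+tx_{\bar a}$. Likewise, the maximum load of an edge grows by a factor of at most $2t+1$. This proves the bound for both cost functions.

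Finally, reversing a flow negates its value. Thus $\tilde f^k(d)$ is a flow of value $d^k-\sum_ib^i_d\sum_vu^i_vv^k$. The inner sums vanish if $v\mapsto v^k$ belongs to $W$. □

### 3.2 Lattice networks

Directed gap examples rely on the orientation to restrict the choices of a commodity. Once the orientation is removed, the paths of one commodity offer shortcuts to the others. We restore the restrictions by using many translated copies of each commodity in a lattice.

Grids are a classical source of lower bounds for on-line and oblivious routing [3], and translated paths on labelled nodes appear in the directed constructions of [9, 13]. Here we give different types of commodities orthogonal zigzag patterns. This lets them share edges while each type remains subject to its own linear equations.

A *resource system* consists of:

- a finite set $R$ of resources with costs $c_r>0$, of total cost $c(R)$;
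- a finite set $\mathcal L$ of types, each with a non-empty family $\mathcal C_\ell$ of subsets of $R$ called *cuts*, such that every resource lies in some cut;
- a set $\mathcal D\subseteq\{0,1\}^{\mathcal L}$ in which every type has demand one at least once.

A *route* for $\ell$ is a subset of $R$ that meets every cut of $\ell$ exactly once. The system is *packable* if, for every $d\in\mathcal D$, the types with $d^\ell=1$ have pairwise disjoint routes.

A *solution* consists of functions $g_{\ell,r},h_{\ell,r}:\mathcal D\to\mathbb R$ and numbers $\xi_r$ such that, for all $d$, $\ell$, $r$ and $C\in\mathcal C_\ell$,

$$\sum_{r'\in C}g_{\ell,r'}(d)=d^\ell,\qquad |g_{\ell,r}(d)|\le h_{\ell,r}(d),\qquad\sum_{\ell'\in\mathcal L}h_{\ell',r}(d)\le\xi_r.\tag{4}$$

Its *value* is $\sum_rc_r\xi_r$. The solution is *static* if every $g_{\ell,r}$ is a multiple of $d^\ell$. It is *net-affine* if all $g_{\ell,r}$ are affine, and *affine* if all $h_{\ell,r}$ are affine as well.

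**Theorem 3.** *Consider a packable system whose static (respectively affine, net-affine) solutions all have value at least $\rho\,c(R)$, where $\rho>0$, and let $0<\varepsilon\le1$. There is an instance on a symmetric network with positive costs in which $opt_{stat}$ (respectively $opt_{aff}$, $opt_{net}$) is at least $\frac{\rho}{1+\varepsilon}\,opt_{dyn}$. Its uncertainty set arises from $\mathcal D$ by repeating each coordinate the same number of times, and this number can be made arbitrarily large.*

Repeating coordinates preserves cardinality, dimension, excess and the space $\operatorname{Aff}(\mathcal D)$. Moreover, all points of a set of $0/1$ vectors are vertices of its convex hull.

*Proof.* Let $H$ be the least power of two with $H\ge|\mathcal L|$. Choose pairwise orthogonal vectors $\sigma_\ell\in\{-1,1\}^H$, $\ell\in\mathcal L$, among the rows of a Hadamard matrix. Put $J=\{(\ell,C):\ell\in\mathcal L,\ C\in\mathcal C_\ell\}$. For $r\in R$ and $1\le j\le H$ define the non-zero vector $\gamma_{r,j}\in\mathbb Z^J$ by

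$$\gamma_{r,j}(\ell,C)=\begin{cases}\sigma_\ell(j)&\text{if }r\in C,\\0&\text{otherwise.}\end{cases}$$

Let $\tau_\ell\in\mathbb Z^J$ have entry $H$ at the coordinates $(\ell,C)$, $C\in\mathcal C_\ell$, and zero elsewhere. Every route $P$ for $\ell$ satisfies

$$\sum_{r\in P}\sum_{j=1}^H\sigma_\ell(j)\gamma_{r,j}=\tau_\ell,\tag{5}$$

because the left side has entry $|P\cap C|\,\langle\sigma_\ell,\sigma_{\ell'}\rangle$ at $(\ell',C)$.

*The instance.* Let $M=|R|H$, take any integer $N\ge4M|J|/\varepsilon$, and set

$$B=\{1,\dots,N\}^J,\qquad V=\{1-M,\dots,N+M\}^J.$$

Then $|V|\le e^{\varepsilon/2}|B|\le(1+\varepsilon)|B|$. Whenever $z$ and $z+\gamma_{r,j}$ both lie in $V$, join them by an edge with *label* $(r,j)$ and cost $c_r$. For each $\ell\in\mathcal L$ and $z\in B$, create a commodity $(\ell,z,+)$ from $z$ to $z+\tau_\ell$ and a commodity $(\ell,z,-)$ in the opposite direction. Both have demand $d^\ell$ in scenario $d$.

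*A dynamic routing.* Fix $d$ and pairwise disjoint routes for the types with $d^\ell=1$. For each such type, order the terms of (5) in a fixed way. Starting from $z\in B$, they form a walk to $z+\tau_\ell$. It has at most $M$ steps and thus stays in $V$. Send $(\ell,z,+)$ along this walk and $(\ell,z,-)$ along its reverse.

Each label is used by at most one type, and in only one step of its walk. An edge with that label therefore determines $z$, so every arc carries at most one unit. Each label has at most $|V|$ edges. For both cost functions we obtain

$$opt_{dyn}\le2|V|H\,c(R)\le(1+\varepsilon)\,2|B|H\,c(R).\tag{6}$$

*From routings to solutions.* Let $f$ be any routing. Let $F^k_{r,j}(d)$ be the net flow of commodity $k$ in direction $\gamma_{r,j}$, summed over all edges with label $(r,j)$. Let $E^k_{r,j}(d)$ be its total flow on these edges in both directions, so that $|F^k_{r,j}|\le E^k_{r,j}$.

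Multiply the conservation equation of $k=(\ell,z,\pm)$ at each node by that node's position vector, and sum. This gives $\sum_{r,j}F^k_{r,j}(d)\gamma_{r,j}=\pm d^\ell\tau_\ell$. Its coordinate $(\ell,C)$ reads

$$\sum_{r\in C}\sum_j\sigma_\ell(j)F^k_{r,j}(d)=\pm Hd^\ell.\tag{7}$$

Let $x_e$ be the maximum load of edge $e$, counting both directions. Define

$$g_{\ell,r}=\frac1{2|B|H}\sum_{k=(\ell,z,\pm)}\sum_j\pm\sigma_\ell(j)F^k_{r,j},\qquad h_{\ell,r}=\frac1{2|B|H}\sum_{k=(\ell,z,\pm)}\sum_jE^k_{r,j},$$

and let $\xi_r$ be the sum of $x_e/(2|B|H)$ over all edges with a label $(r,j)$, $1\le j\le H$.

By (7), these satisfy (4). The value of this solution is at most $\operatorname{cost}(f)/(2|B|H)$. If $f$ is static, affine or net-affine, then so is the solution. For the class in the hypothesis we get $\operatorname{cost}(f)\ge2|B|H\rho\,c(R)$, and (6) completes the proof. □

**Example 1.** Take $R=\{1,2\}$ and three types with one cut each, namely $\{1\}$, $\{2\}$ and $\{1,2\}$. The lattice is $\mathbb Z^3$. Resource 1 provides the steps $(\pm1,0,\pm1)$ and resource 2 the steps $(0,\pm1,\pm1)$. Commodities moving along the first axis need resource 1, and those moving along the second need resource 2. Commodities moving along the third axis can zigzag in either plane.

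## 4 Optimality gaps

### 4.1 Relation to static routing

The first application shows that an elementary averaging bound cannot be improved, even in undirected networks.

**Theorem 4.** *If $|\mathcal D|=m$, then $opt_{stat}\le\frac{m+1}2\,opt_{dyn}$. The supremum of $opt_{stat}/opt_{aff}$ over symmetric networks and simplices with $m$ vertices equals $\frac{m+1}2$.*

*Proof.* Given a routing $f$, define the unit flows $y^k=\sum_{v\in\mathcal D}v^kf^k(v)\big/\sum_{w\in\mathcal D}(w^k)^2$. Commodities whose demand is always zero can be ignored. The coefficient of $f^k(v)$ in $d^ky^k$ is $d^kv^k/\sum_w(w^k)^2$. It is at most $1$ for $v=d$ and at most $1/2$ otherwise. This gives the upper bound.

For the lower bound, let $R=\{1,\dots,m\}$ with unit costs. The types are the subsets $\ell\subseteq R$ of size one or two, and the only cut of $\ell$ is $\ell$ itself. The pairs play the same role as in the directed example of [2]. For $v\in R$, let $d_v^\ell=1$ exactly when $v\in\ell$. The singleton types make these $m$ vectors linearly independent. The system is packable: in scenario $d_v$, give resource $v$ to $\{v\}$ and resource $w$ to $\{v,w\}$.

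A static solution has $g_{\ell,r}=y_{\ell,r}d^\ell$ with $\sum_{r\in\ell}y_{\ell,r}=1$. Scenario $d_v$ gives $\xi_v\ge\sum_{\ell\ni v}y_{\ell,v}$. Hence $\sum_v\xi_v\ge|\mathcal L|=m(m+1)/2$. Apply Theorem 3 and recall that $opt_{aff}=opt_{dyn}$ on a simplex. □

### 4.2 Relation to dynamic routing

Our systems of positive excess come from lines over a finite field. Let $q$ be a prime, and let $I,\Theta\subseteq\mathbb F_q$ have at least two elements each, with $I=\mathbb F_q$ or $\Theta=\mathbb F_q$. The *points* are the elements of $I\times\mathbb F_q$, and the sets $\{i\}\times\mathbb F_q$ are *columns*. The types are the *lines*

$$\ell=\{(i,a+\theta i):i\in I\},\qquad a\in\mathbb F_q,\ \theta\in\Theta.$$

Two points lie on at most one line. Each point $v$ gives a demand vector $d_v$, with $d_v^\ell=1$ exactly when $v\in\ell$. These vectors are distinct, and we regard functions on $\mathcal D$ as functions of the points. A *flag* is a pair $(\ell,v)$ with $v\in\ell$.

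There is one resource for each point and one further resource for each $s\in\mathbb F_q$. Their costs are chosen below. If $\ell$ has slope $\theta$ and $v\in\ell$ lies in column $i$, put $s(\ell,v)=\theta-i$. The cuts of $\ell$ are

$$\{s(\ell,v):v\in\ell\}\qquad\text{and}\qquad\{v,s(\ell,v)\}\ \text{ for each }v\in\ell.$$

The resources $s(\ell,v)$ are distinct for the points of a fixed line, and also for the lines through a fixed point. Hence $(\ell\setminus\{v\})\cup\{s(\ell,v)\}$ is a route for $\ell$, and these routes are pairwise disjoint for the lines through $v$. The system is packable.

Given a solution, write $\alpha_{\ell,v}=g_{\ell,s(\ell,v)}$ and $\beta_{\ell,v}=h_{\ell,s(\ell,v)}$, so that $|\alpha_{\ell,v}|\le\beta_{\ell,v}$. Then (4) implies

$$\sum_{v\in\ell}\alpha_{\ell,v}=\mathbf 1_\ell\quad\text{for every line }\ell,\tag{8}$$

$$\sum_{\text{points }v}\xi_v\ \ge\sum_{\text{flags}}\bigl(1-\alpha_{\ell,v}(v)\bigr),\tag{9}$$

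$$\sum_{s\in\mathbb F_q}\xi_s\ \ge\sum_{\text{flags}}\beta_{\ell,v}(w)\quad\text{for every point }w.\tag{10}$$

For (9), consider resource $v$ in scenario $v$, where the cut $\{v,s(\ell,v)\}$ gives $g_{\ell,v}(v)=1-\alpha_{\ell,v}(v)$.

**Theorem 5.** *For every $t\ge1$, the supremum of $opt_{aff}/opt_{dyn}$ over symmetric networks and demand polytopes of excess $t$ equals $2t+1$.*

*Proof.* The upper bound is Lemma 2 with $W=\operatorname{Aff}(\mathcal D)$ and $W'=\mathbb R^{\mathcal D}$.

For the lower bound take $q>t$, $|I|=t+1$ and $\Theta=\mathbb F_q$. There are $q^2$ lines and $(t+1)q^2$ flags. The $q$ demand vectors of each column add up to the all-ones vector. Consequently, an affine function $\varphi$ has the same sum over every column. We denote this sum by $\mu(\varphi)$.

The differences of column indicators give $t$ independent dependencies. Conversely, a dependency $u$ sums to zero over every line and over all points. Adding the equations of the $q$ lines through $v$ shows that $qu_v$ equals the sum of $u$ over the column of $v$. Thus $u$ is constant on columns, and the excess is exactly $t$.

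Consider an affine solution and a flag $(\ell,v)$. Summing over the points $w$ in the column of $v$, we find

$$\mu(\beta_{\ell,v})\ \ge\ \sum_w|\alpha_{\ell,v}(w)|\ \ge\ 2\alpha_{\ell,v}(v)-\mu(\alpha_{\ell,v}).\tag{11}$$

By (8), $\sum_{v\in\ell}\mu(\alpha_{\ell,v})=1$ for every line. Sum (10) over one column and use (11):

$$q\sum_s\xi_s\ \ge\ \sum_{\text{flags}}\mu(\beta_{\ell,v})\ \ge\ 2\sum_{\text{flags}}\alpha_{\ell,v}(v)-q^2.$$

Adding twice (9) yields

$$q\sum_s\xi_s+2\sum_v\xi_v\ \ge\ (2t+1)q^2.$$

Choose $c_s=q$ and $c_v=2$, so that $c(R)=q^2+2(t+1)q$. Theorem 3 applies with $\rho=(2t+1)q/(q+2t+2)$. Let $q\to\infty$ and $\varepsilon\to0$. □

*Remark 1.* For $t\ge2$, a prime $q$ between $2t+2$ and $4t+4$ and $\varepsilon=1$ give a gap of at least $(2t+1)/4$ on $\exp(O(t^3\log t))$ nodes. Exponential size is unavoidable for a gap of order $t$, since $opt_{stat}=O(\log|V|)\,opt_{dyn}$ in undirected networks, see [12].

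The correction (3) sends a commodity both ways along an edge. The next result shows what can be gained by cancelling such flows. We use the following facts. Every $n$-dimensional subspace of a real normed space is the range of a projection of norm at most $\sqrt n$ (Kadec–Snobar, see [18]). For $n=2$ the bound improves to $4/3$ [7, 10].

**Theorem 6.** *Let $t\ge1$, and consider the supremum of $opt_{net}/opt_{dyn}$ over symmetric networks.*

*(a) Over polytopes of excess at most $t$, it lies between $\sqrt t/6$ and $1+\sqrt t$. It equals $2$ for $t=1$ and $7/3$ for $t=2$.*

*(b) Over polytopes of dimension at most $t$, it lies between $\sqrt t/6$ and $\sqrt{t+1}$.*

*Proof. Upper bounds.* Let $\Pi$ be a projection of $\mathbb R^{\mathcal D}$ onto $\operatorname{Aff}(\mathcal D)$, with operator norm $\lambda$ for the maximum norm. Split its entries into positive and negative parts, $\Pi=\Pi^+-\Pi^-$. Since $\Pi$ fixes constants, the row sums of $\Pi^\pm$ are at most $(\lambda\pm1)/2$. Given a routing $f$, put

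$$\tilde f^k_a(d)=\sum_{v\in\mathcal D}\bigl(\Pi^+_{dv}f^k_a(v)+\Pi^-_{dv}f^k_{\bar a}(v)\bigr).$$

This flow has value $\sum_v\Pi_{dv}v^k=d^k$, and its net flows $\Pi(f^k_a-f^k_{\bar a})$ are affine. Its cost is at most $\lambda\operatorname{cost}(f)$.

As $\dim\operatorname{Aff}(\mathcal D)=\dim\mathcal D+1$, this proves the upper bound in (b). For (a), take a projection $Q$ of $(\mathbb R^{\mathcal D},\|\cdot\|_1)$ onto $U(\mathcal D)$. Then $\Pi=\mathrm{Id}-Q^{\mathsf T}$ projects onto $\operatorname{Aff}(\mathcal D)$ and has $\lambda\le1+\|Q\|$.

*Lower bounds for $t=1,2$.* Use the lines of Theorem 5. In a net-affine solution the second inequality of (11) still holds. Adding the other $t$ columns gives

$$\|\alpha_{\ell,v}\|_1\ge2\alpha_{\ell,v}(v)+(t-1)\mu(\alpha_{\ell,v}).$$

Sum (10) over all points and add twice (9):

$$(t+1)q\sum_s\xi_s+2\sum_v\xi_v\ \ge\ (3t+1)q^2.$$

With $c_s=(t+1)q$ and $c_v=2$ we have $c(R)=(t+1)(q^2+2q)$. Theorem 3 gives ratios approaching $(3t+1)/(t+1)$, which is $2$ for $t=1$ and $7/3$ for $t=2$.

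*Lower bound for general $t$.* Let $q$ be odd, $I=\mathbb F_q$ and $|\Theta|=\nu:=(q+1)/2$. The functions $\mathbf 1_\ell-1/q$ of one slope span a space of dimension $q-1$. These spaces are orthogonal to each other and to the constants. Hence both the dimension and the excess of $\mathcal D$ equal $(q^2-1)/2$.

Of the $q+1$ directions of the plane $\mathbb F_q^2$, exactly $\nu$ are unused. For a point $v$, let $\psi_v$ be the sum of $\mathbf 1_{\ell'}-1/q$ over the lines $\ell'$ through $v$ in unused directions. Then $\psi_v$ is orthogonal to the constants and to the indicator of every type, so it is a dependency. Moreover,

$$\psi_v(v)=\nu(q-1)/q,\qquad|\psi_v(w)|\le\nu/q\quad(w\ne v).$$

Every affine $\varphi$ therefore satisfies $(q-1)|\varphi(v)|\le\sum_{w\neq v}|\varphi(w)|$, that is, $\|\varphi\|_1\ge q|\varphi(v)|$.

Summing (10) over all $q^2$ points now gives $q\sum_s\xi_s\ge\sum_{\text{flags}}\alpha_{\ell,v}(v)$. Together with (9),

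$$q\sum_s\xi_s+\sum_v\xi_v\ \ge\ \nu q^2.$$

For $c_s=q$ and $c_v=1$ we have $c(R)=2q^2$, so Theorem 3 applies with $\rho=(q+1)/4$. If $t\ge4$, take the largest prime $q\le\sqrt{2t+1}$. It is odd, and Bertrand's postulate gives $\rho>\sqrt{2t}/8>\sqrt t/6$. For $t\le3$ the bound $\sqrt t/6$ is trivial. □

### 4.3 Domination of demand vectors

Call an instance of excess $t\ge1$ *admissible* if:

- the network is acyclic or has positive costs;
- $|K|\ge|\mathcal D|-1$, and every commodity has positive demand in some scenario;
- every non-zero vector of $L=\operatorname{span}(\mathcal D-\mathcal D)$ has more than $t$ non-zero entries.

The instances of Theorem 5 are admissible once each coordinate is repeated more than $t$ times. A small perturbation removes the dependencies of such an instance, and dominated vectors bring them back.

**Lemma 7.** *For an admissible instance of excess $t$ and $\varepsilon>0$, there are a simplex $\mathcal D'$ and a set $Z$ of $t$ vectors totally dominated by $\mathcal D'$ such that*

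$$opt_{aff}(\mathcal D')\le opt_{dyn}(\mathcal D)+\varepsilon,\qquad opt_{aff}(\mathcal D'\cup Z)\ge opt_{aff}(\mathcal D)-\varepsilon.$$

*Proof.* Take a basis $u^1,\dots,u^t$ of $U(\mathcal D)$ and vectors $b^j\in\mathbb R^{\mathcal D}$ with $\langle u^i,b^j\rangle=\delta_{ij}$. After adding constants we may assume $b^j\ge0$. Since $\dim L=|\mathcal D|-1-t\le|K|-t$, there are standard unit vectors $e_1,\dots,e_t$ of $\mathbb R^K$ that are linearly independent modulo $L$. For $\eta>0$, let $\mathcal D_\eta$ consist of the points $d_\eta=d+\eta\sum_ib^i_de_i$. Then

$$\sum_du^i_d\,d_\eta=\eta e_i.\tag{12}$$

Thus $\operatorname{span}(\mathcal D_\eta-\mathcal D_\eta)$ contains all $e_i$, and hence also $L$. It has dimension $|\mathcal D|-1$, so $\mathcal D_\eta$ is a simplex. Lemma 1(a) gives the first inequality for all small $\eta$.

Let $\bar d_\eta$ be the barycenter of $\mathcal D_\eta$, and let $\omega>0$ be the smallest entry of the barycenter of $\mathcal D$. The vectors $z_i=\bar d_\eta-\omega e_i$ are non-negative and totally dominated by $\mathcal D_\eta$. Let $f_\eta$ be an optimal affine routing for $\mathcal D_\eta\cup\{z_1,\dots,z_t\}$. By (12),

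$$\sum_du^i_df_\eta(d_\eta)=\frac\eta\omega\bigl(f_\eta(\bar d_\eta)-f_\eta(z_i)\bigr),$$

where $f_\eta(\bar d_\eta)$ is the average of the $f_\eta(d_\eta)$. By Lemma 1(b) the right side tends to zero. The limit routing is thus orthogonal to $U(\mathcal D)$, which means that it is affine. Its cost is at least $opt_{aff}(\mathcal D)$, so the second inequality holds for small $\eta$ in the subsequence. □

**Theorem 8.** *In a symmetric network, let $Z$ consist of $t\ge1$ vectors totally dominated by $\mathcal D$. Then*

$$opt_{aff}(\mathcal D\cup Z)\le(2t+1)\,opt_{aff}(\mathcal D).$$

*The factor is best possible for every $t$, even if $\mathcal D$ is a simplex.*

*Proof.* Take an optimal affine routing for $\mathcal D$. Extend it to each $z\in Z\setminus\mathcal D$ by scaling down its flows at a point $d\ge z$ of $\operatorname{conv}(\mathcal D)$. This does not increase the cost. The extended flows lie in the space $W'$ of functions on $\mathcal D\cup Z$ whose restriction to $\mathcal D$ is affine. The subspace $W=\operatorname{Aff}(\mathcal D\cup Z)$ has codimension at most $t$ in $W'$, so Lemma 2 gives the bound. Tightness follows by applying Lemma 7 to the instances of Theorem 5. □

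### 4.4 Restricting the recourse

Dependencies also reappear when coordinates are deleted. The following lemma ensures that this happens for every choice of the deleted coordinates.

**Lemma 9.** *For an admissible instance of excess $t$ and $\varepsilon>0$, there is a full-dimensional simplex $\mathcal D'\subset\mathbb R^K_+$ such that*

$$opt_{aff}(\mathcal D')\le opt_{dyn}(\mathcal D)+\varepsilon,\qquad opt^{-t}_{aff}(\mathcal D')\ge opt_{aff}(\mathcal D)-\varepsilon.$$

*Proof.* Let $T$ range over the $t$-subsets of $K$, and let $\mathbb R^T$ be the corresponding coordinate subspace. By admissibility, $L\cap\mathbb R^T=\{0\}$. Let $\bar d$ be the barycenter of $\mathcal D$, put $n=|K|+1-|\mathcal D|$ and $L_0=L$, and fix a small $\delta>0$.

For $j=1,\dots,n$, choose $w_j\in\mathbb R^K_+$ within distance $\delta$ of $\bar d$ such that $w_j-\bar d$ lies in none of the spaces $L_{j-1}+\mathbb R^T$. This is possible because these finitely many spaces have dimension $|\mathcal D|+j-2<|K|$. Set $L_j=L_{j-1}+\mathbb R(w_j-\bar d)$. Then $L_n$ has dimension $|K|-t$ and meets every $\mathbb R^T$ only in zero.

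The set $\mathcal E=\mathcal D\cup\{w_1,\dots,w_n\}$ has $|K|+1$ points and excess $t$. Its dependencies are therefore those of $\mathcal D$, extended by zeros. For every $T$, the matrix $M_T$ with columns $(1,(d^h)_{h\notin T})$, $d\in\mathcal E$, has full row rank and kernel $U(\mathcal E)$.

Perturb $\mathcal E$ to affinely independent sets $\mathcal E_\eta=\{d_\eta:d\in\mathcal E\}\subset\mathbb R^K_+$ with $d_\eta\to d$. These are full-dimensional simplices. By Lemma 1(a), they satisfy the first inequality if $\delta$ and $\eta$ are small.

Let $f_\eta$ be an optimal routing for $\mathcal E_\eta$ that omits $t$ demands. Pass to a subsequence on which the sets $T_k$ are constant and the limit of Lemma 1(b) exists. Fix $k$ and $u\in U(\mathcal E)$. Since $M_{T_k}$ has full row rank, the orthogonal projections onto the kernels of the perturbed matrices converge to the projection onto its kernel. Hence these kernels contain vectors $u^\eta\to u$.

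Because $f^k_\eta$ omits $T_k$, we have $\sum_{d\in\mathcal E}u^\eta_df^k_\eta(d_\eta)=0$. The flows are bounded, so the limit satisfies $\sum_{d\in\mathcal D}u_df^k(d)=0$. It is thus an affine routing for $\mathcal D$, and the second inequality follows as in Lemma 7. □

**Theorem 10.** *In a symmetric network with $|K|\ge2t\ge2$, every uncertainty set satisfies*

$$opt^{-t}_{aff}\le\Bigl(2t+1+\frac{3t^2}{|K|-t}\Bigr)opt_{aff}.$$

*For every $t\ge1$ and $\varepsilon>0$, there are symmetric networks with arbitrarily many commodities and full-dimensional simplices for which $opt^{-t}_{aff}/opt_{aff}\ge2t+1-\varepsilon$.*

*Proof.* The second claim follows from Lemma 9 and the instances of Theorem 5.

For the first, let $f$ be an optimal affine routing. For a $t$-set $T\subseteq K$, let $W_T$ be spanned by the constants and the demands outside $T$. It has codimension at most $t$ in $W'=\operatorname{Aff}(\mathcal D)$. Lemma 2 with $W=W_T$ gives valid flows for all commodities outside $T$. We use two disjoint sets $S$ and $T$, so that every commodity is covered.

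Fix any $t$-set $S$, and let $\hat f$ be given by (3) for $W_S$. Then $\hat f^k(d)\le f^k(d)+\Delta^k$, where

$$\Delta^k_a=\sum_{i,v}|u^i_v|\bigl(2f^k_a(v)+f^k_{\bar a}(v)\bigr)$$

does not depend on $d$. Each scenario $v$ satisfies $\sum_k\langle\kappa,f^k(v)\rangle\le\operatorname{cost}(f)$. Hence $\sum_k\langle\kappa,\Delta^k\rangle\le3t\operatorname{cost}(f)$, and some $t$-set $T\subseteq K\setminus S$ has

$$\sum_{k\in T}\langle\kappa,\Delta^k\rangle\le\frac{3t^2}{|K|-t}\operatorname{cost}(f).$$

Let $\tilde f$ be given by (3) for $W_T$. Route $k\notin T$ by $\tilde f^k$, which omits $T$. Route $k\in T$ by $\hat f^k$, which omits $S$. Since $\hat f^k\le\tilde f^k+\Delta^k$, the total cost is at most $\operatorname{cost}(\tilde f)+\sum_{k\in T}\langle\kappa,\Delta^k\rangle$. □

### 4.5 Directed networks

Without reverse arcs, the upper bounds of Theorems 5, 8 and 10 fail already for $t=1$. The network below is a bipartite version of the one that Azar et al. [2] use against static routing. In this version a single dependency suffices to defeat affine routing.

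**Theorem 11.** *Let $q\ge2$ be an integer and $\varepsilon>0$. There is an acyclic network with one destination and $|K|=q^2$ commodities that has*

*(a) a demand polytope of excess one with $opt_{aff}/opt_{dyn}\ge q/2$;*

*(b) a simplex $\mathcal D$ with $opt_{aff}(\mathcal D\cup\{0\})/opt_{aff}(\mathcal D)\ge q/2-\varepsilon$;*

*(c) a full-dimensional simplex with $opt^{-1}_{aff}/opt_{aff}\ge q/2-\varepsilon$.*

*Proof.* Take disjoint sets $V_1,V_2$ of $q$ nodes each. Join each of these nodes to the destination by an arc of cost one. For $i\in V_1$ and $j\in V_2$, commodity $ij$ has its own source, with arcs of cost zero to $i$ and to $j$.

Let $\eta\ge0$. For $i\in V_1$, the vector $d_i$ gives demand $1+\eta$ to the commodities containing $i$. For $j\in V_2$, the vector $d_j$ gives demand $1$ to those containing $j$. All other demands are zero. Call the set of these $2q$ vectors $\mathcal D_\eta$. In scenario $d_v$, send each commodity through its node other than $v$. This shows $opt_{dyn}(\mathcal D_\eta)\le(2+\eta)q$.

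Up to scaling, the only linear relation among the vectors is

$$\frac1{1+\eta}\sum_{i\in V_1}d_i-\sum_{j\in V_2}d_j=0.\tag{13}$$

Its coefficients sum to zero exactly when $\eta=0$. Thus $\mathcal D_0$ has excess one, and $\mathcal D_\eta$ is a simplex for $\eta>0$. In the latter case, (13) becomes a dependency of $\mathcal D_\eta\cup\{0\}$ once the origin receives a suitable coefficient.

Consider an affine routing for $\mathcal D_0$, or for $\mathcal D_\eta\cup\{0\}$ with $\eta>0$. Let $\varphi_{ij}$ be the flow of commodity $ij$ through $i$. It vanishes wherever the demand of $ij$ is zero. The dependency therefore gives $\varphi_{ij}(d_i)=(1+\eta)\varphi_{ij}(d_j)$. Evaluating the arc that leaves each $v\in V_1\cup V_2$ in scenario $d_v$, we see that the cost is at least

$$\sum_{i,j}\bigl(\varphi_{ij}(d_i)+1-\varphi_{ij}(d_j)\bigr)\ge q^2.$$

This proves (a), and (b) for small $\eta$.

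Every vector in the span of $\mathcal D_0$ satisfies $d^{ij}+d^{i'j'}=d^{ij'}+d^{i'j}$, so none has exactly one non-zero entry. Also $q^2\ge2q-1$. Hence the instance with $\mathcal D_0$ is admissible, and Lemma 9 gives (c). □

All three bounds are optimal up to a constant factor, because $opt_{stat}=O(\sqrt{|K|})\,opt_{dyn}$ in every directed network [1].

## 5 Concluding Remarks

The optimality of affine routing on simplices has an exact quantitative extension in symmetric networks. Each extra vertex or dominated vector adds two to the worst-case cost ratio, and so does each omitted demand in the limit of many commodities. Allowing opposite flows to cancel turns the linear dependence on the excess into a square root. In directed networks, a single change of any of the three kinds can cost as much, up to a constant, as static routing does in its worst case.

These are worst-case statements. Our symmetric networks are exponentially large, their demands are strongly correlated, and the simplices of Lemmas 7 and 9 are nearly degenerate. The results therefore do not conflict with the small gaps that Poss and Raack observe on SNDlib instances. They show that better guarantees need further assumptions on the network or on the shape of the polytope.

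Two questions remain open. The first is the joint dependence of the gap on the excess and the number of nodes: by Remark 1, the smallest undirected networks with excess $t$ and a gap of order $t$ have between $\exp(\Omega(t))$ and $\exp(O(t^3\log t))$ nodes. The second is the exact net-affine gap for $t\ge3$.
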